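# A short proof of the sharp $O(1/k)$ convergence rate for the Sinkhorn algorithm via a flow argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang recently showed that the $\ell_1$ marginal error and the joint relative entropy of the Sinkhorn iterates are $O(1/k)$ whenever the transport problem is feasible. We give a short, self-contained proof. It rests on one observation: a plan with small marginal error $E$ is entrywise at least $1-O(E)$ times some feasible plan. The resulting global bound has smaller constants and holds from the first iteration. After an explicit number of iterations, the constant can also be taken independent of the cost and of the regularization.

## 1 Introduction

Fix probability vectors $\mu\in\mathbb R^m$ and $\nu\in\mathbb R^n$ with positive entries, a cost matrix $C\in(\mathbb R\cup\{+\infty\})^{m\times n}$, and $\tau>0$. Put $\mathcal E=\{(i,j);\ C_{ij}<\infty\}$. A *plan* is a nonnegative $m\times n$ matrix $\pi$ of total mass $1$ that vanishes outside $\mathcal E$. We write $X_\sharp\pi$ and $Y_\sharp\pi$ for its vectors of row sums and column sums. A plan is *feasible* if $X_\sharp\pi=\mu$ and $Y_\sharp\pi=\nu$, and $\Pi$ is the set of feasible plans. With $H(p\|q)=\sum_a p_a\log(p_a/q_a)$, the entropy-regularized optimal transport problem reads

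$$
\min_{\pi\in\Pi}\ \sum_{(i,j)\in\mathcal E}C_{ij}\pi_{ij}+\tau H(\pi\|\mu\otimes\nu). \tag{1.1}
$$

Our standing assumption is that $\Pi\neq\varnothing$, which is known as the *asymptotically scalable case*. The minimizer $\pi^*$ then exists and is unique. It may vanish on part of $\mathcal E$.

The Sinkhorn algorithm starts from the plan $\pi^0_{ij}\propto e^{-C_{ij}/\tau}\mu_i\nu_j$ and rescales rows and columns in turn:

$$
\pi^{k+1}_{ij}=\frac{\mu_i}{(X_\sharp\pi^k)_i}\,\pi^k_{ij}\quad(k\text{ even}),
\qquad
\pi^{k+1}_{ij}=\frac{\nu_j}{(Y_\sharp\pi^k)_j}\,\pi^k_{ij}\quad(k\text{ odd}). \tag{1.2}
$$

Every row and column meets $\mathcal E$, so the iterates are well defined and positive on $\mathcal E$. The marginal error of a plan is $E(\pi)=\|X_\sharp\pi-\mu\|_1+\|Y_\sharp\pi-\nu\|_1$. We track the two quantities

$$
E_k=E(\pi^k),\qquad H_k=H(\pi^*\|\pi^k).
$$

**State of the art and contributions.** Convergence of the algorithm goes back to Sinkhorn and Knopp [SK67], and Léger [Lég21] obtained $E_k=O(1/\sqrt k)$. For finite costs, the rate $O(1/k)$ is due to Dvurechensky, Gasnikov and Kroshnin [DGK18]. When $\pi^*$ is positive on all of $\mathcal E$, convergence is even geometric; see [QGGU25, He26] for recent bounds. Otherwise the rate cannot be better than $1/k$ [QGGU25, Proposition 3]. For the general case, Wang first proved $E_k=O((\log k)/k)$ [Wan26a], and then removed the logarithm. Write $\operatorname{osc}(C)=\max_{\mathcal E}C-\min_{\mathcal E}C$.

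**Theorem 1.1** ([Wan26b, Theorem 1.1]). *If $\Pi\ne\varnothing$, then for some $B_1,B_2>0$ determined by $\mu,\nu,\mathcal E$ alone,*

$$
\forall k\ge B_1,\qquad E_k\le\frac{B_2}{k}\Big(1+\frac{\operatorname{osc}(C)}{\tau}\Big).
$$

Our contribution is a simpler proof of this theorem. We obtain it in an explicit form, Theorem 3.3, which also bounds $H_k$ and implies the explicit version [Wan26b, Theorem 3.9].

The only earlier proof we know is that of [Wan26b]. It describes the support of $\pi^*$ by the Dulmage–Mendelsohn decomposition and introduces dual optimizers on each block. Separate estimates on and off that support give $H_k=O(E_k)$ near $\pi^*$. The time needed to get near $\pi^*$ is then controlled by the main theorem of [Wan26a] and a lower bound on the positive entries of $\pi^*$.

We need none of these steps. The plan $\pi^*$ minimizes $H(\cdot\|\pi^k)$ over $\Pi$, so *any* feasible plan gives an upper bound on $H_k$. We choose one that nearly fits under $\pi^k$, and $H_k=O(E_k)$ follows at once. The external tools are Pinsker's inequality and the max-flow min-cut theorem.

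The ingredients have precedents. The idea of extracting a large multiple of a doubly stochastic matrix from an almost doubly stochastic one comes from the work of Linial, Samorodnitsky and Wigderson on permanents [LSW00, Section 5]. Garg, Gurvits, Oliveira and Wigderson [GGOW20, Section 3.1] use it to bound the capacity of such a matrix. Lemma 3.1 and inequality (3.2) below are $\ell_1$ versions of those estimates for arbitrary marginals. Deducing the rate from $H_k=O(E_k)$ is the strategy of [DGK18], also followed in [Wan26b]. We carry it out by iterating the doubling argument of Ghosal and Nutz [GN25].

Section 2 collects standard properties of the iterates, with proofs. Section 3 contains the flow argument and the proof of the theorem. Section 4 offers closing comments.

## 2 Preliminaries

### 2.1 Notation and classical tools

If $\min(m,n)=1$, there is a single feasible plan and $\pi^k=\pi^*$ for all $k\ge2$, so Theorem 1.1 is trivial. From now on $m,n\ge2$.

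For $I\subset\{1,\dots,m\}$ and $J\subset\{1,\dots,n\}$, write $\mu(I)=\sum_{i\in I}\mu_i$, and similarly $\nu(J)$ and $\pi(I\times J)$. Our bounds involve two constants:

$$
L=\frac{\operatorname{osc}(C)}{\tau}+\log\min(m,n),
\qquad
\delta=\min\big\{\mu(I)-\nu(J);\ \mu(I)>\nu(J)\big\}.
$$

Note that $L\ge\log2$, and that $\delta\in(0,1]$ depends only on $\mu$ and $\nu$. It is the constant called $\Delta$ in [Wan26a, Wan26b]. For uniform marginals with $m=n$, it equals $1/n$.

We use the following textbook facts.

- For probability vectors $p,q$ and any index set $I$, we have $|p(I)-q(I)|\le\frac12\|p-q\|_1$. Pinsker's inequality states that $H(p\|q)\ge\frac12\|p-q\|_1^2$.
- In a finite directed network with nonnegative real capacities, the maximum value of a source-to-sink flow equals the minimum capacity of a cut [FF56].

### 2.2 Optimality metrics

Both lemmas of this section are well known; see [Csi75, Puk14, ANR17]. They start from an identity that is immediate from (1.2): for every $\gamma\in\Pi$ and $k\ge0$,

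$$
H(\gamma\|\pi^k)-H(\gamma\|\pi^{k+1})
=\sum_{(i,j)\in\mathcal E}\gamma_{ij}\log\frac{\pi^{k+1}_{ij}}{\pi^k_{ij}}
=\begin{cases}H(\mu\|X_\sharp\pi^k)&k\text{ even},\\ H(\nu\|Y_\sharp\pi^k)&k\text{ odd}.\end{cases} \tag{2.1}
$$

**Lemma 2.1.** *For all $k\ge0$ and $\gamma\in\Pi$, we have $H_k\le H(\gamma\|\pi^k)\le L$.*

*Proof.* The objective in (1.1) is $\tau H(\cdot\|\pi^0)$ plus a constant. The right-hand side of (2.1) does not depend on $\gamma$, so $H(\cdot\|\pi^k)$ and $H(\cdot\|\pi^0)$ differ by a constant on $\Pi$. Hence $\pi^*$ minimizes both, which is the first inequality.

For the second, use (2.1), then $\pi^0_{ij}\ge e^{-\operatorname{osc}(C)/\tau}\mu_i\nu_j$ on $\mathcal E$ together with $\gamma_{ij}\le\nu_j$:

$$
H(\gamma\|\pi^k)\le H(\gamma\|\pi^0)\le\frac{\operatorname{osc}(C)}\tau+\sum_i\mu_i\log\frac1{\mu_i}\le\frac{\operatorname{osc}(C)}\tau+\log m .
$$

Using $\gamma_{ij}\le\mu_i$ instead gives the same bound with $\log n$. ∎

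**Lemma 2.2.** *For all $1\le s\le k$,*

$$
(k-s+1)\,E_k^2\le2H_s. \tag{2.2}
$$

*Proof.* Let $t\ge1$ be even; the odd case is symmetric. Then $Y_\sharp\pi^t=\nu$ and $X_\sharp\pi^{t+1}=\mu$, so by (1.2),

$$
E_{t+1}=\|Y_\sharp\pi^{t+1}-Y_\sharp\pi^t\|_1\le\|\pi^{t+1}-\pi^t\|_1=\|\mu-X_\sharp\pi^t\|_1=E_t .
$$

Moreover, (2.1) and Pinsker's inequality give $E_t^2\le2(H_t-H_{t+1})$. Sum this over $t=s,\dots,k$, and use $E_t\ge E_k$ and $H_{k+1}\ge0$. ∎

## 3 Main result

We first show that an almost feasible plan lies above a large multiple of a feasible one (Section 3.1). This bounds $H_k$ linearly in $E_k$ (Section 3.2), and the rate follows by induction (Section 3.3).

### 3.1 Structure of the almost feasible plans

**Lemma 3.1.** *Let $\pi$ be a plan with $E(\pi)<2\delta$, and put $\lambda=1-\frac{E(\pi)}{2\delta}$. Then there exists $\gamma\in\Pi$ such that $\lambda\gamma_{ij}\le\pi_{ij}$ for all $i,j$.*

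*Proof.* Consider the network with an arc of capacity $\lambda\mu_i$ from the source to each row $i$, an arc of capacity $\pi_{ij}$ from each row $i$ to each column $j$, and an arc of capacity $\lambda\nu_j$ from each column $j$ to the sink.

Take a cut, let $I$ and $J$ be the rows and columns on its source side, and put $d=\mu(I)-\nu(J)$. Its capacity is

$$
\lambda\mu(I^c)+\pi(I\times J^c)+\lambda\nu(J)=\lambda+\pi(I\times J^c)-\lambda d .
$$

We claim that this is at least $\lambda$. If $d\le0$, this is clear. If $d>0$, then $d\ge\delta$, and so

$$
\pi(I\times J^c)\ \ge\ (X_\sharp\pi)(I)-(Y_\sharp\pi)(J)\ \ge\ d-\frac{E(\pi)}2\ \ge\ \lambda d .
$$

By the max-flow min-cut theorem, there is a flow of value $\lambda$. It must saturate all arcs at the source and at the sink. Let $\gamma_{ij}$ be the flow from $i$ to $j$ divided by $\lambda$. Then $\gamma$ has marginals $\mu,\nu$ and $\lambda\gamma\le\pi$. In particular $\gamma$ vanishes outside $\mathcal E$. ∎

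### 3.2 A linear error bound

**Proposition 3.2.** *For all $k\ge0$,*

$$
H_k\le\frac L\delta\,E_k. \tag{3.1}
$$

*Proof.* If $E_k>\delta$, this follows from $H_k\le L$. If $E_k\le\delta$, take the plan $\gamma$ that Lemma 3.1 provides for $\pi^k$. By Lemma 2.1 and $\gamma_{ij}/\pi^k_{ij}\le1/\lambda$,

$$
H_k\le H(\gamma\|\pi^k)\le-\log\Big(1-\frac{E_k}{2\delta}\Big)\le\frac{\log2}{\delta}\,E_k . \tag{3.2}
$$

The last step uses $-\log(1-x/2)\le x\log2$ for $x\in[0,1]$, which holds by convexity. Since $\log2\le L$, we are done. ∎

### 3.3 Global convergence guarantee

**Theorem 3.3.** *Suppose that $\Pi\ne\varnothing$ and $m,n\ge2$. Then*

$$
\forall k\ge1,\qquad E_k\le\frac{8L}{\delta k}\qquad\text{and}\qquad H(\pi^*\|\pi^k)\le\frac{8L^2}{\delta^2k}.
$$

*Proof.* Put $A=L/\delta$. We show that $E_k\le8A/k$ by strong induction. For $k=1$, (2.2) and (3.1) give $E_1^2\le2AE_1$, so $E_1\le2A$.

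For $k\ge2$, let $s=\lceil k/2\rceil<k$. Both $s$ and $k-s+1$ are at least $k/2$. So (2.2), (3.1) and the induction hypothesis give

$$
E_k^2\le\frac4k\,H_s\le\frac{4A}k\,E_s\le\frac{4A}{k}\cdot\frac{8A}{s}\le\Big(\frac{8A}k\Big)^2 .
$$

The bound on $H_k$ now follows from (3.1). ∎

This proves Theorem 1.1, with $B_1=2$ and $B_2=8\big(1+\log\min(m,n)\big)/\delta$. The rest of this section is not needed for that proof.

*Remark 3.1 (comparison of constants).* Theorem 3.9 of [Wan26b] states that $E_k\le\sqrt{8H_{\lceil k/2\rceil}/k}\le8K/k$ for $k\ge2e\ell^2+6$. Here $\ell\ge0$ is the depth of the Dulmage–Mendelsohn decomposition, and $K$ is a sum of nonnegative terms, one of which is

$$
\Big(\frac{\operatorname{osc}(C)}\tau-\log\max\big(\min_i\mu_i,\min_j\nu_j\big)\Big)\Big(\ell+\frac{2(\ell+1)}\delta\Big)\ \ge\ \frac{2(\ell+1)L}{\delta}.
$$

Lemma 2.2 and Theorem 3.3 give the same two inequalities for every $k\ge1$, with the smaller constant $\sqrt2\,L/\delta$ in place of $K$.

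The argument also shows that the dependence on $C$ and $\tau$ can be confined to an initial phase.

**Corollary 3.4.** *In the setting of Theorem 3.3, let $k_0=\lfloor2L/\delta^2\rfloor$. Then*

$$
\forall k>k_0,\qquad E_k\le\frac{6}{\delta\,(k-k_0)}\qquad\text{and}\qquad H_k\le\frac{4}{\delta^2\,(k-k_0)} .
$$

*In particular, $\limsup_k kE_k\le6/\delta$ for every $C$ and $\tau$.*

*Proof.* For $k>k_0$, (2.2) with $s=1$ and Lemma 2.1 give $E_k^2\le2L/k<\delta^2$, so (3.2) applies. The shifted sequences $(E_{k_0+t})_{t\ge1}$ and $(H_{k_0+t})_{t\ge1}$ therefore satisfy (2.2), and they satisfy (3.1) with $\log2$ in place of $L$. The proof of Theorem 3.3 used only these two inequalities. Finally, $8\log2<6$ and $8(\log2)^2<4$. ∎

*Remark 3.2 (the order $1/\delta$ is attained).* Take $m=n$ even and uniform marginals, so that $\delta=1/n$. Let $C$ be $0$ at the entries $(i,i)$ and $(i,i+1)$, and $+\infty$ elsewhere. On $\mathcal E$, write $\pi^k_{ij}=e^{x^k_i+y^k_j}$, where row updates change only $x$ and column updates change only $y$.

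With $I=\{1,\dots,i\}$, we have $\pi^k_{i,i+1}=(X_\sharp\pi^k)(I)-(Y_\sharp\pi^k)(I)\le E_k/2=O(1/k)$. So the diagonal entries tend to $1/n$, and

$$
x^k_{i+1}-x^k_i=\log\frac{\pi^k_{i+1,i+1}}{\pi^k_{i,i+1}}\ge\log k-O(1).
$$

Pairing $i$ with $i+n/2$ gives $\|x^k\|_1\ge\frac{n^2}4\log k-O(1)$. On the other hand, $x$ moves only at even times $t$, by an $\ell_1$ distance $\sum_i|\log(n(X_\sharp\pi^t)_i)|=(1+o(1))\,nE_t$. If $E_t\le c/t$ for all large $t$, then $\|x^k\|_1\le(\frac{nc}2+o(1))\log k$, which forces $c\ge n/2$. Hence $\limsup_k kE_k\ge1/(2\delta)$ for this instance.

## 4 Conclusion

The sharp rate for the Sinkhorn algorithm follows from the standard descent identity and one cut computation. No information on the support of $\pi^*$ or on the size of the dual variables is required.

Like the global bounds of [Wan26a, Wan26b], ours involves $1/\delta$, which is exponentially large in the dimension for generic marginals. The local estimate [Wan26b, Theorem 3.4] is expressed through $\pi^*$ instead, and may be smaller on such instances once it applies. It would be interesting to know whether a finer choice of the comparison plan $\gamma$ gives an equally short proof with a milder dependence on the marginals.

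## References

[ANR17] J. Altschuler, J. Niles-Weed, P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *Advances in Neural Information Processing Systems* 30 (2017).

[Csi75] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability* 3 (1975), 146–158.

[DGK18] P. Dvurechensky, A. Gasnikov, A. Kroshnin. Computational optimal transport: Complexity by accelerated gradient descent is better than by Sinkhorn's algorithm. *International Conference on Machine Learning* (2018), 1367–1376.

[FF56] L. R. Ford, D. R. Fulkerson. Maximal flow through a network. *Canadian Journal of Mathematics* 8 (1956), 399–404.

[GGOW20] A. Garg, L. Gurvits, R. Oliveira, A. Wigderson. Operator scaling: theory and applications. *Foundations of Computational Mathematics* 20 (2020), 223–290. arXiv:1511.03730.

[GN25] P. Ghosal, M. Nutz. On the convergence rate of Sinkhorn's algorithm. *Mathematics of Operations Research* (2025).

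[He26] K. He. Global Sinkhorn convergence and spectral stability of matrix scaling. arXiv:2611.08963 (2026).

[Lég21] F. Léger. A gradient descent perspective on Sinkhorn. *Applied Mathematics & Optimization* 84 (2021), 1843–1855.

[LSW00] N. Linial, A. Samorodnitsky, A. Wigderson. A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents. *Combinatorica* 20 (2000), 545–568.

[Puk14] F. Pukelsheim. Biproportional scaling of matrices and the iterative proportional fitting procedure. *Annals of Operations Research* 215 (2014), 269–283.

[QGGU25] Z. Qu, A. Galichon, W. Gao, J. Ugander. On Sinkhorn's algorithm and choice modeling. *Operations Research* (2025).

[SK67] R. Sinkhorn, P. Knopp. Concerning nonnegative matrices and doubly stochastic matrices. *Pacific Journal of Mathematics* 21 (1967), 343–348.

[Wan26a] G. Wang. Almost-sharp $O(k^{-1}\log k)$ convergence rate for the Sinkhorn algorithm in the asymptotically scalable case. arXiv:2604.26265 (2026).

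[Wan26b] G. Wang. Sharp $O(1/k)$ convergence rate for the Sinkhorn algorithm via a local analysis. arXiv:2606.28973 (2026).
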